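# Recursive estimation of MA(q) models under misspecification: Nonconvergence and arbitrary dynamics of a general algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cantor and Findley studied a family of recursive estimators, indexed by $0\le\beta\le1$, that joins Pseudolinear Regression ($\beta=0$) to Recursive Maximum Likelihood ($\beta=1$). They proved convergence for misspecified MA(1) models under a stability hypothesis and expected the result to extend to higher orders. We show that stable paths of the direct MA($q$) version can fail to converge for every $\beta<1$ and every $q\ge2$. For suitable invertible moving average data with bounded i.i.d. innovations, there is positive probability that the estimates stay in a compact subset of the invertibility region, yet have no cluster point that solves the limiting estimating equation. Moreover, given $\beta<1$, any differential equation with a compact trapping region, and any accuracy, the order and the data can be chosen so that, with positive probability, a quadratic function of the estimates eventually follows a pseudo-orbit of that equation, forever, in logarithmic time.

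*AMS subject classifications:* primary 62M10; secondary 62L20, 37C70.

*Keywords and phrases:* time series, PLR, extended least squares, misspecified models, Liapounov function, realization of vector fields.

## 1. Introduction and overview

Suppose that the moving average model

$$y_t=e_t+\theta^{(1)}e_{t-1}+\cdots+\theta^{(q)}e_{t-q}\tag{1.1}$$

is fitted to a stationary series that need not obey it. The quality of a coefficient vector $\theta$ is measured by

$$\bar L(\theta)=E[e_t^2(\theta)],\tag{1.2}$$

where $e_t(\theta)$ is the stationary solution of (1.1).

For $q=1$, Cantor and Findley [3] introduced recursions indexed by $\beta\in[0,1]$. The endpoints of their family are Pseudolinear Regression (PLR, also called extended least squares) and Recursive Maximum Likelihood (RML$_2$). Their Theorem 4.1 assumes that, almost surely, the estimates eventually stay in a compact subset of $(-1,1)$. It concludes that they converge to the zero set of a mean field $f(\theta,\beta)$. In their Section 5 they judge an extension to higher orders likely. They identify the missing ingredient as a Liapounov function for the vector-valued $f(\theta,\beta)$ when $0\le\beta<1$.

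Our Theorem 4.1 shows that, for every $\beta<1$ and every $q\ge2$, such a function need not exist, and stable paths can violate their conclusion with positive probability. Both restrictions are needed. The case $q=1$ is covered by [3], and $\bar L$ is a Liapounov function when $\beta=1$.

The theorem also rules out weaker general conclusions, such as convergence to either a point or a cycle. Fix $\beta<1$ and a differential equation

$$\dot\xi=V(\xi),\qquad \xi\in\mathbb R^d,\tag{1.3}$$

with a compact trapping region. For a suitable order and suitable data, there is positive probability that a quadratic function of $\theta_t$ follows (1.3), to a prescribed accuracy, on each of infinitely many successive intervals of logarithmic time.

The proof magnifies the mean field near moving average polynomials close to $1+z^q$. Each conjugate pair of zeros near the unit circle then acts as a nonlinear oscillator, with a restoring force set by narrow peaks in the data spectrum. The remaining zeros tune the damping. A single oscillator yields a limit cycle. Many oscillators, coupled only through one sum, can imitate (1.3).

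Consistency of PLR is known for correct models of order one [7], and for correct models satisfying a positive real condition [11]. The closest negative result we know is that of Ljung, Söderström and Gustavsson [9]. They found models with an autoregressive part whose true parameter is unstable for PLR. That work concerns $\beta=0$ and local instability. For output-error models, Vau and Bourlès [15] note that the PLR field is generally not a gradient, which does not by itself exclude a Liapounov function. Tadić [13] proves convergence of the stable paths of analytic stochastic gradient schemes, including prediction error recursions. Complicated behavior has also been studied in adaptive control [4], where the estimates feed back into the data. There is no such feedback here.

The idea of realizing prescribed vector fields within a given class of equations is taken from Poláčik [10] and Vakulenko [14]. The use of quadratic systems with fast auxiliary variables as an intermediate step is also familiar from Vakulenko's work. Andrade, Frongillo and Piliouras [1] prove an approximation theorem of this type for replicator learning in games. We pass from differential equations to estimates by Ljung's ODE method [8] and the principle that accessible attractors are reached with positive probability [2]. We prove the versions that we need.

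Section 2 describes the data and the trapping regions, and Section 3 defines the algorithm. The theorem is stated in Section 4. Its probabilistic preliminaries are in Section 4.1 and the construction is in Section 4.2. Section 5 discusses its scope.

## 2. Assumptions

We call a series $y_t$, $-\infty<t<\infty$, *admissible* if the following hold.

(A1) $y_t=\sum_{j=0}^M\kappa_j\epsilon_{t-j}$, where $M<\infty$, $\kappa_0=1$, and $\kappa(z)=\sum_j\kappa_jz^j\ne0$ for $|z|\le1$.

(A2) The $\epsilon_t$ are i.i.d. and uniform on an interval centered at zero, with variance $\sigma^2>0$.

Such series satisfy assumptions (D1)–(D4) of [3]. The order $M$ may exceed $q$. By the Fejér–Riesz theorem, every strictly positive even trigonometric polynomial $g$ is the spectral density of an admissible series. Kolmogorov's formula gives

$$\log\sigma^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log(2\pi g(\omega))\,d\omega.\tag{2.1}$$

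All vector fields below are locally Lipschitz, and $F^\tau$ denotes the flow of $F$. A *trap* for $F$ is a pair $(W,T)$, with $W$ nonempty and compact and $T>0$, such that solutions starting in $W$ exist on $[0,T]$ and

$$F^T(W)\subset\operatorname{int}W.$$

Its *tube* is $\bigcup_{0\le\tau\le T}F^\tau(W)$. The trap is *zero-free* if $F\ne0$ on the tube. Every small compact neighborhood of a compact asymptotically stable set is a trap for large $T$. By Gronwall's inequality, a sufficiently small perturbation of $F$ near the tube, even a time-dependent one, changes these solutions arbitrarily little and still carries $W$ into its interior.

## 3. The general recursive algorithm

Write $\mathbf e_t=(e_t,\dots,e_{t-q+1})^\top$, and define $\mathbf x_t$ and $\boldsymbol\phi_t$ likewise. Replacing the products in (3.1) of [3] by inner products gives, for $t\ge1$,

$$\begin{aligned}
\theta_t&=\theta_{t-1}+P_t^{-1}\boldsymbol\phi_{t-1}e_t,\\
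P_t&=P_{t-1}+\boldsymbol\phi_{t-1}\boldsymbol\phi_{t-1}^\top,\\
e_t&=y_t-\theta_{t-1}^\top\mathbf e_{t-1},\\
\phi_t&=x_t-\theta_{t-1}^\top\boldsymbol\phi_{t-1},\\
x_t&=y_t-\beta\theta_{t-1}^\top\mathbf x_{t-1}.
\end{aligned}\tag{3.1}$$

This is PLR for $\beta=0$ and RML$_2$ for $\beta=1$. The matrix $P_0$ is positive definite. Unless stated otherwise, the filter state $X_t=(\mathbf e_t,\mathbf x_t,\boldsymbol\phi_t)$ starts at $X_0=0$. The sequence $(1-\beta)\phi_t+\beta x_t$ then satisfies the same recursion and initial conditions as $e_t$. The two are therefore equal, which gives

$$\phi_t=e_t-\beta\theta_{t-1}^\top\boldsymbol\phi_{t-1}.\tag{3.2}$$

Put $\zeta(z)=(z,\dots,z^q)^\top$ and identify $w\in\mathbb R^q$ with the polynomial $w(z)=w^\top\zeta(z)$. Let

$$C_\theta(z)=1+\theta(z),\qquad D_\theta(z)=1+\beta\theta(z).$$

Let $\Theta$ be the set of $\theta$ for which neither polynomial vanishes on $|z|\le1$. For $q\le2$ or $\beta\in\{0,1\}$ this is the whole invertibility region. It is open, and the deformation $\theta(z)\mapsto\theta(sz)$, $0\le s\le1$, shows that it is path connected.

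In all spectral integrals, $z=e^{i\omega}$ and $-\pi\le\omega\le\pi$. For the stationary filters with fixed $\theta\in\Theta$, set

$$f(\theta,\beta)=-E[\boldsymbol\phi_{t-1}(\theta)e_t(\theta)]=-\int\frac{\zeta}{D_\theta}\,\frac{g}{|C_\theta|^2}\,d\omega,\tag{3.3}$$

$$G(\theta)=E[\boldsymbol\phi_t(\theta)\boldsymbol\phi_t(\theta)^\top]=\int\frac{\zeta\zeta^*g}{|C_\theta D_\theta|^2}\,d\omega,\qquad
\Gamma(\theta)=\frac1{2\pi}\int\frac{\zeta\zeta^*}{|D_\theta|^2}\,d\omega.\tag{3.4}$$

These quantities are real, and $\bar L(\theta)=\int g|C_\theta|^{-2}d\omega$. For $q=1$, (3.3) is the function (1.4) of [3]. The *mean equation* of the algorithm is

$$\dot\theta=-R^{-1}f(\theta,\beta),\qquad \dot R=G(\theta)-R,\tag{3.5}$$

for $\theta\in\Theta$ and $R$ positive definite. We denote its flow by $\Psi^\tau$.

## 4. The nonconvergence theorem

**Theorem 4.1** (Nonconvergence theorem). *Let $0\le\beta<1$ and $\varepsilon>0$.*

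(a) *For every $q\ge2$ there are an admissible series and a compact set $\Lambda\subset\Theta$ on which $f(\cdot,\beta)\ne0$ and $\bar L<(1+\varepsilon)\sigma^2$, with the following property. For all $\theta_0\in\Theta$ and $P_0>0$ there is a nonrandom compact set $\Theta_1\subset\Theta$ such that, with positive probability,*

$$\theta_t\in\Theta_1\text{ for all }t,\qquad \theta_t\in\Lambda\text{ for all large }t,\qquad \theta_t\text{ does not converge.}\tag{4.1}$$

(b) *Let $V$ be a vector field on $\mathbb R^d$ with a trap $(U,T)$. There are an order $q$, a series and a set $\Lambda$ as in* (a), *a polynomial map $Q:\mathbb R^q\to\mathbb R^d$ of degree two, and $c>0$ with the following property. For all $\theta_0\in\Theta$, $P_0>0$ and $\xi_0\in\operatorname{int}U$, there are a nonrandom $m>0$ and nonrandom integers $t_0<t_1<\cdots$ such that*

$$\tau_t=c\log\Big(1+\frac{t-t_0}{m}\Big)\quad\text{satisfies}\quad T-\varepsilon<\tau_{t_{k+1}}-\tau_{t_k}\le T,$$

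*and the following event has positive probability:* (4.1) *holds, $|Q(\theta_{t_0})-\xi_0|<\varepsilon$, and for every $k\ge0$,*

$$Q(\theta_{t_k})\in U,\qquad\max_{t_k\le t\le t_{k+1}}\big|Q(\theta_t)-V^{\tau_t-\tau_{t_k}}(Q(\theta_{t_k}))\big|<\varepsilon.\tag{4.2}$$

(c) *In* (a), *and in* (b) *for each $\xi_0$, the probability can be made arbitrarily close to one by the choice of $\theta_0$ and $P_0$.*

(d) *For every $q\ge2$ there is an admissible series for which no $C^1$ function $v$ on $\Theta$ satisfies $\nabla v(\theta)^\top f(\theta,\beta)>0$ at all points where $f(\theta,\beta)\ne0$.*

In (b), $U$ can be a small neighborhood of any asymptotically stable invariant torus or strange attractor.

The stability hypothesis of [3] is stated with probability one. We do not prove that the unmonitored algorithm is almost surely stable for our series. However, consider any monitoring rule that confines the estimates to a compact subset of $\Theta$ containing $\Theta_1$, and that acts only when an update would leave this set. Such a rule makes every path stable and has no effect on the paths in (4.1).

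### 4.1. Preliminary results

We use $K$ for finite constants whose value may change from one occurrence to the next. The first result says that the algorithm remains in a trap of the mean equation once its gain is small.

**Proposition 4.1.** *Let the series be admissible, let $(\mathcal W,T)$ be a trap for* (3.5), *and let $\varepsilon>0$. For large $m$, put $R_t=P_t/(m+t)$, $\tau_t=\log(1+t/m)$, $t_0=0$ and $t_{k+1}=\max\{t:\tau_t\le\tau_{t_k}+T\}$.*

*There are events $E_m\in\sigma(\epsilon_1,\epsilon_2,\dots)$, with probabilities tending to one as $m\to\infty$, on which the following holds. For all initial values with $(\theta_0,R_0)\in\mathcal W$ and $|X_0|\le1$, every $(\theta_{t_k},R_{t_k})$ belongs to $\mathcal W$, and*

$$\Delta_k=\max_{t_k\le t\le t_{k+1}}\big|(\theta_t,R_t)-\Psi^{\tau_t-\tau_{t_k}}(\theta_{t_k},R_{t_k})\big|$$

*satisfies $\Delta_k<\varepsilon$ and $\Delta_k\to0$.*

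*Proof.* Take a compact neighborhood $\mathcal K$ of the tube within the domain of (3.5). We first work up to and including the first exit time from $\mathcal K$.

The filters have the form $X_t=\mathsf M(\theta_{t-1})X_{t-1}+\mathsf by_t$. The matrix $\mathsf M(\theta)$ is block triangular, and its diagonal blocks are the companion matrices of the filters $1/C_\theta$ and $1/D_\theta$. By compactness, $\|\mathsf M(\theta)^L\|\le1/4$ on $\mathcal K$ for some $L$. Products of $L$ consecutive matrices therefore have norm at most $1/2$, provided successive estimates differ by at most some $\delta_0>0$. As long as this is so, $|X_t|\le K$ and

$$|\theta_t-\theta_{t-1}|+\|R_t-R_{t-1}\|\le K/(m+t).\tag{4.3}$$

For large $m$, induction shows that the proviso never fails.

Fix $J$, iterate the filter equation $J$ times, and use (4.3). For $t>J$, the entries of $\boldsymbol\phi_{t-1}e_t$ and $\boldsymbol\phi_{t-1}\boldsymbol\phi_{t-1}^\top$ are then within $K2^{-J/L}+K_J/(m+t)$ of quadratic forms in $y_t,\dots,y_{t-J}$ whose coefficients are polynomials in $\theta_{t-1}$. Replacing the products $y_{t-i}y_{t-j}$ by their means turns these forms into $-f(\theta_{t-1},\beta)$ and $G(\theta_{t-1})$, with error at most $K2^{-J/L}$. Set

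$$S_J(t)=\max_{0\le i,j\le J}\Big|\sum_{M+J<s\le t}\big(y_{s-i}y_{s-j}-E[y_{s-i}y_{s-j}]\big)\Big|.$$

This depends only on innovations with positive index. Since the summands are bounded and finitely dependent, $S_J(t)/t\to0$ a.s.

The updates are

$$\theta_t-\theta_{t-1}=\frac{R_t^{-1}\boldsymbol\phi_{t-1}e_t}{m+t},\qquad R_t-R_{t-1}=\frac{\boldsymbol\phi_{t-1}\boldsymbol\phi_{t-1}^\top-R_{t-1}}{m+t}.$$

The centered products enter them with weights bounded by $K_J/(m+t)$. By (4.3), successive weights differ by at most $K_J/(m+t)^2$. Also $\tau_t-\tau_{t-1}=(m+t)^{-1}+O((m+t)^{-2})$. On a block that starts in $\mathcal W$, summation by parts and Gronwall's inequality thus give

$$\Delta_k\le K2^{-J/L}+K_J\sup_{t\ge t_k}\frac{1+S_J(t)}{m+t}.\tag{4.4}$$

We may assume that $2\varepsilon$ is less than the distance from the tube to the complement of $\mathcal K$, and less than the distance from $\Psi^T(\mathcal W)$ to the complement of $\mathcal W$. Choose $J$ so that the first term of (4.4) is less than $\varepsilon/2$. Let $E_m$ be the event that the second term with $k=0$ is less than $\varepsilon/2$, and that $S_{J'}(t)/t\to0$ for every $J'$. Its probability tends to one.

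The block lengths are within $1/m$ of $T$. For large $m$, induction on $k$ therefore shows that, on $E_m$, no exit occurs and every block starts in $\mathcal W$. Letting $k\to\infty$ and then $J\to\infty$ in (4.4) gives $\Delta_k\to0$. □

The second result lets us start from arbitrary initial values.

**Proposition 4.2.** *For $\theta_0,\theta^*\in\Theta$ there is a compact set $\Theta_2\subset\Theta$ with the following property. Given $P_0>0$ and $\varepsilon>0$, for every sufficiently large $m$ there is a finite input $y_1,\dots,y_n$, with $|y_t|<\varepsilon$, that keeps $\theta_t$ in $\operatorname{int}\Theta_2$ and gives*

$$|\theta_n-\theta^*|+\|P_n/m-\Gamma(\theta^*)\|+|X_n|<\varepsilon.$$

*Proof.* Let $\Theta_2$ be a compact neighborhood of a path from $\theta_0$ to $\theta^*$. Write $(\theta,P)\leadsto(\theta',P')$ if finite inputs obeying the stated constraints lead from $(\theta,P,X=0)$ arbitrarily close to $(\theta',P',0)$. By continuity, this relation is transitive. We may prescribe $e_t$ in place of $y_t$, using (3.2) and $y_t=e_t+\theta_{t-1}^\top\mathbf e_{t-1}$.

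First take a small $e_1=\delta$, followed by zeros. Then $\theta$ is unchanged, and Parseval's relation shows that $P$ increases in the limit by $\delta^2\Gamma(\theta)$. By repetition,

$$(\theta,P)\leadsto(\theta,P+m\Gamma(\theta))\quad\text{for every }m>0.\tag{4.5}$$

Next let $\tilde\theta$ lie on the path. Take $e_1=\delta$, and $e_t=(\tilde\theta-\theta_{t-1})^\top\boldsymbol\phi_{t-1}$ for $t\ge2$. By (3.1), $P_t(\theta_t-\tilde\theta)$ is constant, so

$$|\theta_t-\tilde\theta|\le\|P^{-1}\|\,\|P\|\,|\theta-\tilde\theta|.\tag{4.6}$$

For $t\ge2$ we have

$$\phi_t=-\beta\tilde\theta^\top\boldsymbol\phi_{t-1}+(1+\beta)(\tilde\theta-\theta_{t-1})^\top\boldsymbol\phi_{t-1}.$$

Suppose the right side of (4.6) is below a small threshold, which can be chosen uniformly along the path. Then this recursion is uniformly exponentially stable, so $X_t\to0$ and $|y_t|\le K\delta$. Moreover, $\delta^{-1}(\boldsymbol\phi_1,\dots,\boldsymbol\phi_q)$ is a bounded triangular matrix with unit diagonal. Hence $P$ increases by at least $\delta^2I/K$.

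When this maneuver is repeated, the conserved vector and the original bound (4.6) are unchanged, while $P^{-1}\to0$. We can thus bring the estimate arbitrarily close to $\tilde\theta$.

By (4.5), we can always reduce the condition number of $P$ below twice the largest condition number of $\Gamma$ on $\Theta_2$. Alternating the two maneuvers therefore advances the estimate along the path in steps of a fixed size, ending arbitrarily close to $\theta^*$. A final use of (4.5) completes the proof. □

### 4.2. Proof of the nonconvergence theorem

Call a field $F$ on an open subset of $\mathbb R^q$ *attainable* if the following holds for every compact subset $\mathcal K$ of its domain and every $\varepsilon'>0$. There are an admissible series, an invertible affine map $Sw=S_0+S_1w$ with $S\mathcal K\subset\Theta$, a constant $c'>0$, and a closed ball $\mathcal B$ of positive definite matrices such that, for all $w\in\mathcal K$ and $R\in\mathcal B$,

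$$\begin{gathered}
\big|c'S_1^{-1}R^{-1}f(Sw,\beta)+F(w)\big|<\varepsilon',\\
G(Sw),\ \Gamma(Sw)\in\operatorname{int}\mathcal B,\qquad \bar L(Sw)<(1+\varepsilon')\sigma^2.
\end{gathered}\tag{4.7}$$

Attainability is preserved by affine changes of coordinates, multiplication by positive constants, and locally uniform limits.

Propositions 4.3 and 4.4 show that certain networks of oscillators are attainable. Lemma 4.1 finds a periodic orbit in one such network. Lemmas 4.2–4.3 and Proposition 4.5 show that the networks can imitate any $V$.

Fix $\theta^\circ$ and write $C=C_{\theta^\circ}$ and $D=D_{\theta^\circ}$. Suppose that $D\ne0$ on $|z|\le1$. Suppose also that the only zeros of $C$ in $|z|\le1$ are simple zeros $z_j=e^{i\omega_j}$ and $\bar z_j$, where $0<\omega_j<\pi$ and $1\le j\le N$. Note that $D(z_j)=1-\beta$. Define real linear functionals $r_j,s_j$ and vectors $v_j,n_j\in\mathbb R^q$ by

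$$\lambda_j=-z_jC'(z_j),\qquad r_j(w)+is_j(w)=\frac{w(z_j)}{\lambda_j},$$

$$v_j=\frac{2\operatorname{Re}\zeta(z_j)}{1-\beta},\qquad n_j(z)=C(z)\Big(\frac{z\bar z_j}{1-z\bar z_j}+\frac{zz_j}{1-zz_j}\Big).$$

Then $n_j(z_j)=\lambda_j$, and $n_j$ vanishes at every zero of $C$ other than $z_j$ and $\bar z_j$.

With $[z^n]$ denoting a Taylor coefficient, put

$$H(\theta)_{kl}=\sum_{n\ge1}[z^n]\frac{z^k}{D_\theta}\;[z^n]\frac{z^l}{C_\theta}.$$

Near $\theta^\circ$, the first factor decays geometrically and the second grows at most at an arbitrarily small exponential rate. So $H$ is analytic in a full neighborhood of $\theta^\circ$. Since $n_j/C=\sum_{n\ge1}2\cos(n\omega_j)z^n$, we have $H(\theta^\circ)n_j=v_j$. Hence

$$A:=\Gamma(\theta^\circ)^{-1}H(\theta^\circ)\quad\text{satisfies}\quad An_j=\Gamma(\theta^\circ)^{-1}v_j.\tag{4.8}$$

**Proposition 4.3.** *For $\nu_j\ge0$ and real $\alpha_j,k_j,k_j'$, let*

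$$M_j(r,s)=\frac{r^2+s^2}{2r}+\frac{\nu_j}{r^2+(s-\alpha_j)^2}+k_j+k_j's.$$

*Then the following field is attainable on $\{w:r_j(w)>0\text{ for all }j\}$:*

$$F(w)=A\Big[-w+\sum_jn_jM_j(r_j(w),s_j(w))\Big].\tag{4.9}$$

*Proof.* Put $\theta=\theta^\circ+hw$ and let $h\downarrow0$. All estimates are uniform for $w$ in a compact subset of the domain. The zero of $C_\theta$ near $z_j$ is

$$z_j\big(1+h(r_j+is_j)+O(h^2)\big).$$

It lies outside the unit circle, so $\theta\in\Theta$ for small $h$. For the moment we allow an even positive measure in place of $g\,d\omega$. It will be the sum of three parts.

The first part is $|C|^2d\omega/2\pi$. We have

$$\Big|\frac C{C_\theta}\Big|^2=1-h\frac w{C_\theta}-h\overline{\Big(\frac w{C_\theta}\Big)}+h^2\Big|\frac w{C_\theta}\Big|^2.$$

Integrate this against $\zeta/D_\theta$. The first two terms give zero by analyticity, and the third gives $-hH(\theta)w$. For the fourth, factor out of $C_\theta$ its zero near $z_j$. The remaining factor at $z_j$ tends to $\lambda_j$. By the Poisson kernel formula, $h|C_\theta|^{-2}d\omega/2\pi$ therefore converges weakly to point masses of size $1/(2|\lambda_j|^2r_j)$ at the points $\pm\omega_j$. So the contribution of this part to $-f/h$ tends to

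$$-H(\theta^\circ)w+\sum_jv_j\frac{r_j^2+s_j^2}{2r_j}.$$

The same calculation shows that $C/C_\theta\to1$ in $L^2$.

The second part consists of atoms of mass $h^3|\lambda_j|^2\nu_j$ at $\pm(\omega_j+h\alpha_j)$. At these points,

$$|C_\theta|^2=h^2|\lambda_j|^2\big(r_j^2+(s_j-\alpha_j)^2+O(h)\big).$$

Their contribution to $-f/h$ therefore tends to $\sum_jv_j\nu_j/(r_j^2+(s_j-\alpha_j)^2)$.

The third part is $h\,p(\omega)|C|^2d\omega/2\pi$, where $p(\omega)=\sum_{l=1}^qp_l\cos l\omega$. For small $h$ the total measure remains positive. The contribution of this part tends to $(2\pi)^{-1}\int\zeta p/D\,d\omega$. This is a triangular linear function of $(p_1,\dots,p_q)$ with diagonal entries $1/2$, so we can make it equal to $\sum_jv_jk_j$.

For the total measure, $G(\theta)\to\Gamma(\theta^\circ)$ and $\bar L(\theta)\to1$, because the last two parts contribute $O(h)$ to each. For fixed $h$, replace the measure by a Fejér mean $g$ of high order. This is a strictly positive even trigonometric polynomial, and the replacement changes $f/h$, $G$ and $\bar L$ arbitrarily little. Since $\int\log|C|^2d\omega=0$, Jensen's inequality and (2.1) give $\sigma^2\ge1-h\max|p|$.

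Now choose a small ball $\mathcal B$ about $\Gamma(\theta^\circ)$, then a small $h$, and then the Fejér order. This proves (4.7) when all $k'_j=0$.

The argument allows any finite number of atoms for each $j$. As $\alpha\to\pm\infty$,

$$\frac{|\alpha|^3}{r^2+(s-\alpha)^2}-|\alpha|\longrightarrow\pm2s$$

locally uniformly. Closure under limits thus supplies the terms $k_j's$. □

**Proposition 4.4.** *Let $\psi_j(r)=r/2-\nu_j/(r^2+\alpha_j^2)-k_j$, with $\nu_j\ge0$. For $r_j>0$, $p_j\in\mathbb R$ and $u\in\mathbb R^{q-2N}$, consider the system*

$$\dot r_j=p_j-\psi_j(r_j),\qquad \dot p_j=-p_j+b_j\dot r_j+a\sum_{l=1}^N\dot r_l,\qquad\dot u=-u.\tag{4.10}$$

*It is attainable in each of the following cases:*

(a) *$q=4N+2$, and $a,b_1,\dots,b_N$ are arbitrary real numbers;*

(b) *$q\ge2$, $N=1$, $a=0$ and $b_1>0$.*

*Proof.* For $C=1+z^q$, direct expansion gives $H=I/(1-\beta)$ and $\Gamma=I/(1-\beta^2)$. Thus $A=(1+\beta)I$.

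*Step 1: reduction.* Suppose that $C$ depends smoothly on $\eta\ge0$, equals $1+z^q$ at $\eta=0$, and has exactly $N$ pairs of unit zeros for $\eta>0$, with the other zeros outside the circle. Suppose further that

$$s_j(An_l)=(1+\beta)\eta\,(a+b_j1_{\{j=l\}})+O(\eta^2).\tag{4.11}$$

Complete $(r,s)$ to a linear coordinate system by real coordinates $\tilde u$ for the values of $w$ at the other zeros of $C$. This system remains nonsingular at $\eta=0$. Write $w=\sum_lr_ln_l+w'$. Then $r_j(w')=0$, and $w'$ has the same coordinates $s,\tilde u$ as $w$. The field (4.9) becomes

$$F=-Aw'+\sum_lAn_l\,(M_l-r_l).$$

Take $k_j'=1/\eta$, and substitute $s_j=\eta p_j$ and $\tilde u=\eta^{1/2}u$. On compact sets of $(r,p,u)$,

$$M_j-r_j=p_j-\psi_j(r_j)+O(\eta),\qquad Aw'=(1+\beta)w'+O(\eta^{3/2}).$$

Also $An_l=(1+\beta)n_l+O(\eta)$. Together with (4.11), these estimates show that $F/(1+\beta)$, written in the coordinates $(r,p,u)$, differs from (4.10) by $O(\eta^{1/2})$. So it suffices to arrange (4.11).

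*Step 2: moving the zeros.* Select $N$ conjugate pairs of zeros of $1+z^q$. Rotate each selected $z_j$ through the angle $\eta\delta$, and rotate $\bar z_j$ oppositely. Multiply every other zero $z'$ by $1+\eta\varrho(z')$, where $\varrho(z')=\varrho(\bar z')>0$. Keep $C(0)=1$. For small $\eta$, $D$ is close to $1+\beta z^q$ and has no zero in $|z|\le1$.

Put $\mathsf K(z,z')=\zeta(z)^\top\Gamma^{-1}\overline{\zeta(z')}$. By (4.8),

$$s_j(An_l)=\operatorname{Im}\frac{\mathsf K(z_j,z_l)+\mathsf K(z_j,\bar z_l)}{(1-\beta)\lambda_j}.\tag{4.12}$$

The polynomial $\tilde D(z)=z^qD(1/z)$ is the orthonormal polynomial of degree $q$ for the measure $d\omega/(2\pi|D|^2)$. With $y=z\overline{z'}$, the Christoffel–Darboux formula [12, Section 11.4] states that

$$\mathsf K(z,z')=\frac{y}{1-y}\Big(D(z)\overline{D(z')}-\tilde D(z)\overline{\tilde D(z')}\Big).$$

For distinct unit zeros $z,z'$ of $C$, this equals $(1-\beta)^2y(1-y^q)/(1-y)$.

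It follows that $\mathsf K(z_j,z_l)=0$ for $j\ne l$. For the pair $(z_j,\bar z_l)$ we have $y^q=e^{2iq\eta\delta}$ and $\operatorname{Re}\{y/(1-y)\}=-1/2$. Hence $\mathsf K(z_j,\bar z_l)=O(\eta)$, with imaginary part $(1-\beta)^2q\eta\delta+O(\eta^2)$. Finally, $\mathsf K(z_j,z_j)=q(1-\beta^2)+O(\eta)$ is real, and $\lambda_j=q+O(\eta)$. Writing $\arg\lambda_j=\eta\vartheta_j+O(\eta^2)$, we obtain

$$s_j(An_l)=\eta\big[(1-\beta)\delta-(1+\beta)\vartheta_j1_{\{j=l\}}\big]+O(\eta^2).$$

Take $\delta=a(1+\beta)/(1-\beta)$. It remains to achieve $\vartheta_j=-b_j$.

Differentiate $\lambda_j=\prod_{z'\ne z_j}(1-z_j/z')$ logarithmically and pair conjugate terms. This gives

$$\vartheta_j=\vartheta_j^0\delta+\frac12\sum_{z'\text{ not selected}}\varrho(z')\frac{\operatorname{Im}z_j}{\operatorname{Re}z'-\operatorname{Re}z_j},\tag{4.13}$$

where the zeros are evaluated at $\eta=0$ and $\vartheta_j^0$ does not depend on $\varrho$.

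*Proof of* (a). The zeros of $1+z^{4N+2}$ form $2N+1$ conjugate pairs, with real parts $\xi_0<\cdots<\xi_{2N}$. Select the pairs with odd index. The $N\times(N+1)$ Cauchy matrix with entries $1/(\xi_{2l}-\xi_{2j-1})$ has rank $N$. Its kernel contains the vector of residues of

$$\prod_{j=1}^N(\xi-\xi_{2j-1})\Big/\prod_{l=0}^N(\xi-\xi_{2l}),$$

and these residues are positive by interlacing. The matrix therefore maps the open positive orthant onto $\mathbb R^N$. By (4.13), the $\vartheta_j$ can be prescribed arbitrarily.

*Proof of* (b). For $q\ge3$, select $z_1=e^{i\pi/q}$ and take $\varrho$ constant. Here $\delta=0$, and every term of the nonempty sum in (4.13) is negative. So $\vartheta_1=-b_1$ is achievable.

For $q=2$, take instead $C=1-2\xi z+z^2$ with $\xi\downarrow0$. Then

$$n_1\propto\begin{pmatrix}\xi\\-1\end{pmatrix},\qquad v_1\propto\begin{pmatrix}\xi\\2\xi^2-1\end{pmatrix},\qquad\Gamma\propto\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad\rho=\frac{2\beta\xi}{1+\beta}.$$

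Thus $\det(\Gamma n_1,v_1)$ is a nonzero multiple of $2\xi^3+\rho(1-3\xi^2)$, which is positive for small $\xi$. Hence $An_1$ is not parallel to $n_1$, which spans the kernel of $s_1$. It follows that

$$\eta:=\frac{s_1(An_1)}{(1+\beta)b_1}$$

is nonzero and tends to zero. Make the substitutions of Step 1 with this $\eta$. There is now no coordinate $u$, so $w'=O(|\eta|)$. Since $A=(1+\beta)I+o(1)$, the limit is again (4.10). □

**Lemma 4.1.** *For every $q\ge2$, some system covered by Proposition* 4.4(b) *has a zero-free trap.*

*Proof.* Take $\psi_1(r)=r/2-1/(4r^2)-1/4$. With $\rho=r_1-1$, we have $\psi_1=\rho-\frac34\rho^2+\rho^3+O(\rho^4)$. Putting $v=\dot\rho$ in (4.10) gives

$$\dot v=-(1-b_1+\psi_1')v-\psi_1=-\rho+(b_1-2)v+\varphi(v,\rho),$$

where, through order three,

$$\varphi=\tfrac34\rho^2+\tfrac32\rho v-\rho^3-3\rho^2v.$$

The Hopf theorem [6, Theorem 3.4.2 and (3.4.11)] gives an asymptotically stable periodic orbit for small $b_1-2>0$, provided

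$$\varphi_{vvv}+\varphi_{v\rho\rho}+\varphi_{v\rho}(\varphi_{vv}+\varphi_{\rho\rho})<0$$

at the origin. Here this quantity is $-6+9/4$. The orbit remains asymptotically stable when $\dot u=-u$ is appended. A small neighborhood of it is the required trap. □

For part (b) of the theorem, fix $V$, $(U,T)$ and $\varepsilon$. Say that $F$ *imitates* $V$ if it has a trap $(W,T')$ and there is a polynomial map $Q$ of degree two such that

$$\begin{gathered}
Q(W)\subset U,\qquad Q(\operatorname{int}W)\supset\operatorname{int}U,\\
\big|Q(F^{\tau T'/T}(w))-V^\tau(Q(w))\big|<\varepsilon\quad\text{for }w\in W,\ 0\le\tau\le T.
\end{gathered}\tag{4.14}$$

After a translation, we may assume that the tube of $U$ lies in the open positive orthant.

Let $\Omega$ be a finite set of positive integers, and write $\pm\Omega=\Omega\cup(-\Omega)$. A *resonant system* on $\mathbb C^\Omega$ is one of the form

$$\dot B_k=l_kB_k+\sum_{\substack{k',k''\in\pm\Omega\\k'+k''=k}}a_{k'k''}B_{k'}B_{k''},\qquad k\in\Omega.\tag{4.15}$$

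Here $B_{-k}=\bar B_k$, and the coefficients $l_k$ and $a_{k'k''}=a_{k''k'}$ are arbitrary complex numbers.

**Lemma 4.2.** *Some resonant system imitates $V$ with $T'=T$ and $Q(B)=(|B_{k_1}|^2,\dots,|B_{k_d}|^2)$, where $B_{k_1}\ne0$ on the tube.*

*Proof.* On a compact neighborhood of the tube of $U$, approximate $V_j(\xi)/\xi_j$ uniformly by a real polynomial $\sum_{|\alpha|\le L}c_{j\alpha}\xi^\alpha$, with $L\ge1$. Index the variables by multi-indices $\gamma$ with $1\le|\gamma|\le L+1$. The additive map $\gamma\mapsto\sum_j\gamma_j(L+2)^{j-1}$ identifies these with distinct positive integers.

Let $\iota_j$ be the unit multi-indices, and put $Y_j=B_{\iota_j}$ and $B_0=1$. For each $|\gamma|\ge2$, choose $j=j(\gamma)$ with $\gamma_j>0$. For $\lambda>0$, the system

$$\dot Y_j=\frac12\sum_\alpha c_{j\alpha}B_{\alpha+\iota_j}\bar B_\alpha,\qquad \dot B_\gamma=\lambda\big(Y_{j(\gamma)}B_{\gamma-\iota_{j(\gamma)}}-B_\gamma\big)$$

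is resonant. The errors $E_\gamma=B_\gamma-Y^\gamma$ vanish for $|\gamma|=1$. For $|\gamma|\ge2$ and $j=j(\gamma)$, they satisfy

$$\dot E_\gamma=\lambda(Y_jE_{\gamma-\iota_j}-E_\gamma)-\frac{d}{d\tau}Y^\gamma.$$

Put $\xi_j=|Y_j|^2$, and let $b\ge1$ bound the $|Y_j|$ when $\xi$ is in the chosen neighborhood. Consider the region

$$|E_\gamma|\le\delta(2b)^{|\gamma|},\qquad|\gamma|\ge2.\tag{4.16}$$

There $|Y_jE_{\gamma-\iota_j}|\le\frac12\delta(2b)^{|\gamma|}$, and $dY^\gamma/d\tau$ is bounded independently of $\lambda$. For large $\lambda$, therefore, $|E_\gamma|$ is strictly decreasing whenever equality holds in (4.16). In the same region,

$$\dot\xi_j=\xi_j\sum_\alpha c_{j\alpha}\xi^\alpha+O(\delta).$$

Choose the polynomials accurately, then $\delta$ small, and then $\lambda$ large. By Gronwall's inequality, the set $W$ defined by $\xi\in U$ and (4.16) has the required properties. □

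The next lemma will let us produce all the quadratic coefficients in (4.15) independently.

**Lemma 4.3.** *Let $\mathcal T$ be the set of unordered pairs $\{k',k''\}$ from $\pm\Omega$, with repetition allowed, such that $k'+k''\in\Omega$. Let $\chi$ range over the polynomials $\lambda^2+\mu'\lambda+\mu$ with $\mu'>0$ and $\mu>1/2$. Then the vectors*

$$\Big(\frac1{\chi(ik')\,\chi(ik'')\,\chi(i(k'+k''))}\Big)_{\{k',k''\}\in\mathcal T}$$

*span $\mathbb C^{\mathcal T}$ over $\mathbb R$.*

*Proof.* Otherwise, the real part of a nontrivial complex combination of the coordinates vanishes for all such $\chi$. Since $\overline{\chi(ik)}=\chi(-ik)$, this is a rational identity in $(\mu',\mu)$, so it also holds for complex values. Substituting $\chi(\lambda)=(\lambda-iX)(\lambda-iY)$ gives

$$\sum_I\gamma_I\prod_{k\in I}\frac1{(X-k)(Y-k)}=0,\qquad\gamma_I\ne0.$$

Here $I$ runs over a nonempty family of multisets $\{k',k'',k'+k''\}$ that is closed under negation. These multisets are distinct, because the sum of the elements of $I$ determines $k'+k''$.

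Let $n>0$ be the largest element that occurs. It occurs only once in each $I$ containing it, since a repetition would force $2n$ or $0$ to occur. Write such an $I$ as $\{a,b,n\}$, with $a\le b<n$. Either $a>0$ and $a+b=n$, or $a<0$ and $a+n=b$. In both cases $b=n-|a|$, so $a$ determines $I$.

Taking the residue at $X=n$ gives a linear relation, with nonzero coefficients, among the functions $1/((Y-a)(Y-b))$. Only one of them has a pole at the smallest value of $a$. This is a contradiction. □

**Proposition 4.5.** *Some system covered by Proposition* 4.4(a) *imitates $V$ with a zero-free trap.*

*Proof.* Fix the resonant system from Lemma 4.2. We reproduce it by averaging.

First we show that, for any $\mu_j>1/2$ and $c_j\in\mathbb R$, we can arrange

$$\psi_j(r_j^0+\rho)=\mu_j\rho-c_j\rho^2+O(\rho^3)\tag{4.17}$$

at some $r_j^0>0$. Indeed,

$$\psi'-\frac12=\frac{2\nu r}{(r^2+\alpha^2)^2},\qquad\frac{\psi''}{\psi'-1/2}=\frac{\alpha^2-3r^2}{r(r^2+\alpha^2)},$$

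and the last expression takes every real value. So we choose $(r_j^0,\alpha_j)$, then $\nu_j$, and then the additive constant. When $c_j=0$, we take $r_j^0=1$ and $\alpha_j=\sqrt3$.

Let $\mathsf J=\operatorname{diag}(b_j)+a\mathbf 1\mathbf 1^\top$, $\rho=r-r^0$ and $\tilde p=p-\mathsf J\rho$. The oscillator equations in (4.10) become

$$\dot\rho_j=\tilde p_j+(\mathsf J\rho)_j-\mu_j\rho_j+c_j\rho_j^2+O(\rho_j^3),\qquad\dot{\tilde p}=-\tilde p-\mathsf J\rho.$$

Put $\chi_j(\lambda)=\lambda^2+(1+\mu_j-b_j)\lambda+\mu_j$. When $a=0$, the linear part splits into blocks with these characteristic polynomials. In general, the $\rho$-component of an eigenvector with eigenvalue $\lambda\ne-1$ is nonzero and satisfies

$$\chi_j(\lambda)\rho_j=a\lambda\sum_l\rho_l.\tag{4.18}$$

Because $\mathsf J$ is symmetric, the same is true of a left eigenvector.

We use two groups of oscillators. The first is a finite family of stable polynomials $\chi_j$ whose vectors span in Lemma 4.3. Their coefficients $c_j$ will be chosen last. The second group has one oscillator for each $k\in\Omega$, with $c_j=0$ and with $\chi_j$ close to $\lambda^2+k^2$.

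When $a=0$, the two coefficients of such a polynomial are local coordinates for its zero near $ik$. Fix a small $a\ne0$. By the implicit function theorem, we can choose the second group smoothly in a small parameter $\delta\ge0$ so that the numbers $ik+\delta l_k$, $k\in\Omega$, and their conjugates are simple eigenvalues. All the other eigenvalues have real parts bounded above by a negative constant.

Consider $\delta=0$ and $\lambda=ik$. At most one $\chi_j(ik)$ can vanish. If $\sum_l\rho_l=0$, then (4.18) would force $\rho=0$. Hence the right side of (4.18) is nonzero, and no $\chi_j(ik)$ vanishes. The $\rho$-components of the right and left eigenvectors are thus both proportional to $(1/\chi_j(ik))_j$.

Split the linear part, smoothly in $\delta$, into these eigenvectors and the stable subspace. Divide all coordinates by $\delta$. Call the resulting coordinates $Z_k$, $k\in\Omega$, and $Z'$, where $Z'$ includes $u$, and put $Z_{-k}=\bar Z_k$. Uniformly on bounded sets,

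$$\dot Z_k=(ik+\delta l_k)Z_k+\delta d_k\sum_j\frac{c_j}{\chi_j(ik)}\Big(\sum_{k'\in\pm\Omega}\frac{Z_{k'}}{\chi_j(ik')}\Big)^2+O(\delta|Z'|+\delta^2).\tag{4.19}$$

Here the $\chi_j$ are taken at $\delta=0$. The normalizing constants $d_k$ are nonzero and do not depend on the $c_j$. The vector $Z'$ obeys a stable linear equation with forcing of size $O(\delta)$. By Lemma 4.3, we can choose real $c_j$ in the first group so that

$$d_k\sum_j\frac{c_j}{\chi_j(ik)\chi_j(ik')\chi_j(ik'')}=a_{k'k''}\qquad\text{whenever }k'+k''=k.$$

Start with $Z\in W$ and $|Z'|\le1$, and write $Z_k=e^{ik\tau}B_k$. Consider $0\le\tau\le T/\delta$, stopping if the solution leaves a fixed large ball. Then $\dot B=O(\delta)$ and $\int|Z'|\,d\tau=O(1)$, so the remainder in (4.19) has integral $O(\delta)$. Each quadratic term with $k'+k''\ne k$ carries the factor $\delta e^{i(k'+k''-k)\tau}$. Integration by parts shows that its integral is also $O(\delta)$.

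Gronwall's inequality now puts $B(\tau)$ within $O(\delta)$ of the solution of (4.15) at time $\delta\tau$. In particular, no stopping occurs.

Choose $\delta$ small with $T/\delta\in2\pi\mathbb Z$. Then $W\times\{|Z'|\le1\}$ is a trap with time $T/\delta$. Since $|Z_k|=|B_k|$, (4.14) holds. Finally, $\dot Z_{k_1}=ik_1Z_{k_1}+O(\delta)$ is nonzero on the tube. □

We now assemble these results.

*Proof of Theorem* 4.1(a)–(c). Let $F$ be an attainable field with a zero-free trap $(W,T')$. For (a), it is supplied by Lemma 4.1 and Proposition 4.4(b). For (b), it is supplied by Propositions 4.5 and 4.4(a).

Choose a compact neighborhood $\mathcal K$ of the tube on which $F\ne0$. Apply (4.7) with a sufficiently small $\varepsilon'$, and put $\Lambda=S\mathcal K$. Then $f\ne0$ and $\bar L<(1+\varepsilon)\sigma^2$ on $\Lambda$.

Start (3.5) in $\mathcal W=SW\times\mathcal B$. As long as $\theta\in\Lambda$, the formula

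$$R(\tau)=e^{-\tau}R(0)+\int_0^\tau e^{s-\tau}G(\theta(s))\,ds$$

shows that $R(\tau)\in\operatorname{int}\mathcal B$ for $\tau>0$. Hence $w(\tau)=S^{-1}\theta(c'\tau)$ satisfies $|\dot w-F(w)|<\varepsilon'$. It therefore stays in $\operatorname{int}\mathcal K$, close to the solution of $F$, for $0\le\tau\le T'$. Thus $(\mathcal W,c'T')$ is a trap for (3.5).

Choose $w^*\in\operatorname{int}W$, with $Q(w^*)=\xi_0$ in case (b), and put $\theta^*=Sw^*$. Then $(\theta^*,\Gamma(\theta^*))\in\operatorname{int}\mathcal W$. For large $m$, Proposition 4.2 supplies a small input of some length $t_0$ that brings $(\theta_{t_0},P_{t_0}/m)$ arbitrarily close to this point, with $|X_{t_0}|<1$.

The coefficients of $1/\kappa(z)$ are absolutely summable. A sufficiently small input is therefore generated by innovations strictly inside their support, with $\epsilon_t=0$ for $1-M\le t\le0$. By continuity, the steering conclusions hold on an event of positive probability determined by $\epsilon_{1-M},\dots,\epsilon_{t_0}$.

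Apply Proposition 4.1 from time $t_0$, with a sufficiently small tolerance. Its event is independent of the steering event and has positive probability for large $m$. On their intersection, all estimates lie in $\Theta_1=\Theta_2\cup\Lambda$, and $\theta_t\in\Lambda$ for $t\ge t_0$.

Suppose that $\theta_t\to\theta_\infty$ on one of these paths. Take a subsequence along which $R_{t_k}$ converges. Since $\Delta_k\to0$, the solution of (3.5) from the limiting pair has constant $\theta$-component. This forces $f(\theta_\infty,\beta)=0$, which is impossible on $\Lambda$. Part (a) follows.

In case (b), use the map $Q\circ S^{-1}$ and the constant $c=T/(c'T')$. The strict inequality in (4.14) has a uniform margin by compactness. This margin absorbs the errors from (4.7) and Proposition 4.1, which proves (4.2).

For (c), take $\theta_0=\theta^*$, $P_0=m\Gamma(\theta^*)$ and $t_0=0$, and let $m\to\infty$. □

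*Proof of Theorem* 4.1(d). Repeat the proofs of Propositions 4.3 and 4.4(b) with the fixed matrix $(1-\beta^2)I$ in place of $R^{-1}$ and $\Gamma^{-1}$. At $C=1+z^q$ we still have $A=(1+\beta)I$.

For $q\ge3$, the kernel in (4.12) becomes $(1-\beta^2)\sum_{l=1}^q(z\overline{z'})^l$. It equals $q(1-\beta^2)$ at $(z_1,z_1)$ and zero at $(z_1,\bar z_1)$, so (4.11) follows as before. For $q=2$, the determinant calculation applies with $\rho=0$ and gives $2\xi^3\ne0$.

Thus, after affine changes of coordinates and rescaling of time, the fields $-f(\cdot,\beta)$ themselves approximate the system of Lemma 4.1. For some admissible series, therefore, $-f$ has a zero-free trap. A solution starting in this trap remains in the compact tube forever. Along it, a function $v$ as in (d) would decrease at a rate bounded away from zero. This contradicts the boundedness of $v$ on the tube. □

## 5. Discussion

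For MA(1) models, misspecification can give the algorithms with $\beta<1$ a suboptimal limit [3]. From order two onward, their stable paths may have no limit at all. Taking $\beta$ close to one gives no general protection. Neither does a good fit: in our examples the prediction error variance on $\Lambda$ is within a factor $1+\varepsilon$ of the innovation variance. For the same reason, the failure exhibited here concerns the coefficient estimates and does not imply a large loss in prediction.

The construction uses $\beta<1$ through the identity $D(z_j)=1-\beta$, which keeps the prefilter stable while zeros of the moving average polynomial reach the unit circle. At $\beta=1$ we have $f=\frac12\nabla\bar L$, so along (3.5),

$$\frac{d}{d\tau}\bar L(\theta)=-2f^\top R^{-1}f.$$

A solution then cannot remain in a compact subset of the domain on which $f\ne0$. Hence RML$_2$ is the only member of the family whose mean field has a Liapounov function for all orders and all admissible data.

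The examples depend on $\beta$, and the order in part (b) may depend on the target and the accuracy. The sets $\Lambda$ are small and close to the boundary of $\Theta$. We give no numerical lower bound for the probability from fixed starting values. We have also treated only the direct extension (3.1), and not the contracted prefilter $C_\theta(\beta z)$ of Friedlander [5] for $0<\beta<1$. For (3.1) with $\beta<1$ and $q\ge2$, any theorem asserting convergence of stable paths must assume more than (D1)–(D4).

## References

[1] Andrade, G. P., Frongillo, R. and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.

[2] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. **1709** 1–68.

[3] Cantor, J. L. and Findley, D. F. (2006). Recursive estimation of possibly misspecified MA(1) models: Convergence of a general algorithm. *IMS Lecture Notes Monogr. Ser.* **52** 20–47. arXiv:math/0702764.

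[4] España, M. D. and Praly, L. (1993). On the global dynamics of adaptive systems: A study of an elementary example. *SIAM J. Control Optim.* **31** 1143–1166.

[5] Friedlander, B. (1982). A modified prefilter for some recursive parameter estimation algorithms. *IEEE Trans. Automat. Control* **27** 232–235.

[6] Guckenheimer, J. and Holmes, P. (1983). *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, New York.

[7] Hannan, E. J. (1976). The convergence of some recursions. *Ann. Statist.* **4** 1258–1270.

[8] Ljung, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Trans. Automat. Control* **22** 551–575.

[9] Ljung, L., Söderström, T. and Gustavsson, I. (1975). Counterexamples to general convergence of a commonly used recursive identification method. *IEEE Trans. Automat. Control* **20** 643–652.

[10] Poláčik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* **89** 244–271.

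[11] Solo, V. (1979). The convergence of AML. *IEEE Trans. Automat. Control* **24** 958–962.

[12] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.

[13] Tadić, V. B. (2009). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. arXiv:0907.1020.

[14] Vakulenko, S. A. (2000). Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* **5** 1139–1178.

[15] Vau, B. and Bourlès, H. (2026). Connections between instrumental variable, pseudo-linear regression, and prediction error methods in terms of their minimized criteria. arXiv:2611.22349.
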